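# RETHINKING ADAPTIVE GROUPING: SHARP ZEROTH-ORDER QUERY EXPONENTS FOR FORECASTING FINE-TUNING WITH POLYNOMIAL OR ANALYTIC LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) fine-tuning of a quantized model must choose how finely to group its scales and zero-points before it knows what a finer grouping would gain. We determine how many forward passes it takes to forecast the outcome of fine-tuning. We consider polynomial or analytic losses on a ball, evaluated exactly, with dimension-free derivative bounds and effective rank $r$. The target may be the optimal loss, the held-out loss after a fixed number of gradient steps, or any other orthogonally invariant, local and stable quantity. Convexity is not required. For each target we identify thresholds $\omega_0\ge\omega_1\ge\cdots$ and prove that every fixed accuracy strictly between $\omega_p$ and $\omega_{p-1}$ costs $\Theta(r^{1-1/p})$ evaluations as $r\to\infty$. This gives the exact limiting minimax error for every budget $r^\alpha$ with $0<\alpha<1$, apart from the critical exponents $1/2,2/3,3/4,\dots$. The thresholds are defined by contracting derivatives of the loss along trees. Random groupings estimate these contractions, and our main lower bound shows that no adaptive algorithm can forecast better. We compute the thresholds in closed form for regularized quadratics, and we find the exact exponent for forecasting small-step gradient descent on nonconvex polynomials.

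## 1 INTRODUCTION

ZO optimization adapts a large language model (LLM) with forward passes alone (Malladi et al., 2023). For quantized models, one can perturb the integer weights (Zhou et al., 2025), or freeze them and tune the quantization scales (Shang et al., 2025). CoZO (Anonymous, 2027) tunes group-wise scales and zero-points, and splits or merges the groups during training. Finer groups reach more weight configurations but make the gradient estimates noisier.

The cost of splitting is described by standard variance bounds. Its benefit is the further loss reduction available in the larger space. CoZO does not estimate that benefit, and instead decides from a proxy for the gradient norm. The direct way to measure the benefit is to train in the larger space, which is the expense the decision was meant to avoid. This leads to the following question:

*How many forward passes are needed to know what fine-tuning in a larger space would achieve?*

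We answer it for polynomial and analytic losses at fixed accuracy. The squared gradient norm is the first of a hierarchy of statistics indexed by trees. Trees with $p$ edges become measurable at about $r^{1-1/p}$ evaluations, where $r$ is the effective rank. Between two consecutive budgets of this form, additional evaluations do not improve the limiting worst-case error at all.

Our contributions are as follows:

- **An indistinguishability theorem.** Two polynomial losses that agree on all trees with fewer than $p$ edges cannot be told apart with $o(r^{1-1/p})$ adaptive evaluations, once they are randomly embedded and perturbed by an arbitrarily small fixed amount (Theorem 3.2).
- **A sharp complexity law.** For every target satisfying Assumption 4.1, we give matching upper and lower bounds at every accuracy strictly between two consecutive thresholds. They lose no logarithm in the query count and no constant factor in the accuracy (Theorem 4.4).
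- **Explicit exponents.** For example, forecasting the held-out loss after $T$ small gradient steps, to a sufficiently small fixed accuracy, costs $\Theta(r^{1-1/(2T)})$ evaluations for nonconvex quadratics and $\Theta(r^{1-1/(3(2^T-1))})$ for nonconvex cubics (Proposition 5.2).

## 2 PRELIMINARY

### 2.1 Quantized Models and Mapping Spaces

The dequantized weights are $\hat W=\boldsymbol S\odot W_q+\boldsymbol Z\in\mathbb R^m$. Freeze the integer code $W_q$ and let $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_d\}$ be a grouping of the coordinates. Adjusting one scale and one zero-point per group moves $\hat W$ within the *mapping space*
$$E_{\mathcal G}=\bigoplus_{i}\operatorname{span}\{W_q\odot\mathbf 1_{\mathcal G_i},\ \mathbf 1_{\mathcal G_i}\}.$$
Singleton groups give all of $\mathbb R^m$.

For a loss $\mathcal L$ and initial weights $\hat W_0$, write $f(x)=\mathcal L(\hat W_0+x)-\mathcal L(\hat W_0)$. We choose units so that the permitted updates form the closed unit ball $B_m$. We allow a fixed number $K$ of losses, $f=(f_1,\dots,f_K)$, such as a training loss and a held-out loss.

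### 2.2 Loss Classes and Zeroth-Order Access

The norm of a multilinear form is its supremum over unit vectors. Fix a sequence $(M_j)_{j\ge1}$ of one of two kinds:

- **Polynomial:** $M_1,\dots,M_q>0$ and $M_j=0$ for $j>q$, where $q\ge2$.
- **Analytic:** $M_j=M_0a^jj!$, where $M_0,a>0$.

**Definition 2.1 (Loss class).** The class $\mathcal C_m$ consists of the smooth maps $f:B_m\to\mathbb R^K$ with
$$f(0)=0,\qquad \|\nabla f_k(0)\|\le M_1,\qquad \|\nabla^jf_k(x)\|\le M_j\quad(j\ge2,\ x\in B_m,\ k\le K).$$
The *convex* version also requires every $f_k$ to be convex. Results hold for both versions unless stated otherwise. We put $\mathcal C=\bigcup_m\mathcal C_m$.

**Definition 2.2 (Effective rank).** For an integer $1\le r\le m$, the class $\mathcal C_{m,r}$ consists of those $f\in\mathcal C_m$ for which some matrix $0\preceq H\preceq I$ with $\operatorname{tr}H\le r$ satisfies
$$|\nabla^jf_k(0)[y_1,\dots,y_j]|\le M_j\prod_i\|y_i\|_H\qquad(j\ge2,\ k\le K),$$
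where $\|y\|_H^2=y^\top Hy$. Algorithms are not given $H$.

For convex quadratics this is the usual trace condition on the Hessian. It is no restriction when $r=m$.

An *evaluation* returns $f(x)$ exactly at a chosen $x\in B_m$. Our lower bounds also hold under a stronger form of access.

**Definition 2.3 (Exploration).** An *$N$-dimensional exploration* is a randomized procedure that chooses $N$ directions one at a time. After each choice, it receives the whole restriction of $f$ to the span of the directions chosen so far.

An algorithm with $N$ evaluations is such an exploration. So is an unlimited amount of training inside mapping spaces of total dimension $N$.

## 3 METHODOLOGY

### 3.1 Rethinking What Forward Passes Reveal

**Tree Moments.** Every vertex of a tree carries a color in $\{1,\dots,K\}$. For a rooted tree $\tau$, let $|\tau|$ be its number of vertices. If the root has color $k$ and branches $\tau_1,\dots,\tau_c$, define the vector
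$$\tau(f)=\nabla^{c+1}f_k(0)[\tau_1(f),\dots,\tau_c(f),\,\cdot\,].$$
A single vertex gives $\nabla f_k(0)$. These are the elementary differentials of Butcher (1963) for gradient fields.

**Definition 3.1 (Tree moment).** Let $\Gamma$ be a tree with at least one edge. Place $\nabla^cf_k(0)$ at each vertex of degree $c$ and color $k$, and contract along the edges. The resulting number is $\mu_\Gamma(f)$. Equivalently, for any vertex with color $k$ and branches $\tau_1,\dots,\tau_c$,
$$\mu_\Gamma(f)=\nabla^cf_k(0)[\tau_1(f),\dots,\tau_c(f)],$$
and $\Gamma$ has $\sum_i|\tau_i|$ edges. We write $f\sim_pf'$ if all moments with at most $p$ edges agree. The two losses may have different dimensions.

For a single loss with gradient $g$ and Hessian $Q$ at the origin, one edge gives $\|g\|^2$ and two edges give $g^\top Qg$. Three edges give $g^\top Q^2g$ and $\nabla^3f(0)[g,g,g]$.

**Information Limitation.** Let $F$ be a $K$-tuple of polynomials on $\mathbb R^s$, of degree at most $q$ and vanishing at $0$. For $\sigma>0$, its *random embedding* in $\mathbb R^r$ is
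$$F^{\sigma}_k(x)=F_k(\bar G^\top x/\sqrt r)+\frac{\sigma}{\sqrt r}\sum_{c=1}^q\langle\bar\Xi_{k,c},x^{\otimes c}\rangle.\tag{1}$$
Here $\bar G\in\mathbb R^{r\times s}$ and $\bar\Xi_{k,c}\in(\mathbb R^r)^{\otimes c}$ have independent standard Gaussian entries. They are drawn once, so evaluations remain noiseless.

**Theorem 3.2 (Indistinguishability).** *Let $p\ge1$, and let $F,F'$ be two such tuples with $F\sim_{p-1}F'$. For $N\le r$, the outputs of any $N$-dimensional exploration on their random embeddings have total variation distance at most*
$$C\left(\sqrt{N^p/r^{p-1}}+\sqrt{N/r}\right),$$
*where $C$ depends only on $F,F',p,q$ and $\sigma$.*

**Motivation.** Theorem 3.2 suggests spending the whole budget on tree moments. The next subsection estimates them at the matching cost.

### 3.2 Estimating Tree Moments by Random Grouping

**Method Overview.** We pass vectors from the leaves of a tree to its root, compressing each vector with a fresh grouping. A *random grouping* assigns each coordinate $j$ a uniform group $h(j)\in\{1,\dots,d\}$ and a uniform sign $\xi_j$, all independently. Its group directions are $u_i=\sum_{j:h(j)=i}\xi_je_j$. This is the CountSketch of Charikar et al. (2002).

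**Algorithm 1** Tree-Moment Estimation

> **Input:** a tree $\Gamma$ with $p$ edges, rooted anywhere; a number of groups $d$.
>
> **For** each non-root vertex $v$, children first, with color $k$ and children $v_1,\dots,v_c$:
> 1. Draw a fresh random grouping $u_1,\dots,u_d$.
> 2. Set $y_v=\sum_{i=1}^d\nabla^{c+1}f_k(0)[y_{v_1},\dots,y_{v_c},u_i]\,u_i$.
>
> **Return** $\hat\mu_\Gamma=\nabla^cf_k(0)[y_{v_1},\dots,y_{v_c}]$, formed at the root.

Each derivative is computed by a finite difference with at most $2^p$ evaluations, so the total is at most $2^p(pd+1)$. Each $y_v$ is described by its grouping and $d$ numbers. Every query shifts the zero-points by a sum of at most $p$ grouped vectors and leaves $W_q$ unchanged.

**Theorem 3.3 (Variance bound).** *Let $f\in\mathcal C_{m,r}$. With exact derivatives, $\hat\mu_\Gamma$ is unbiased and*
$$\operatorname{Var}(\hat\mu_\Gamma)\le C\max\{1/d,\ r^{p-1}/d^p\},$$
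*where $C$ depends only on $p$ and $(M_j)$. For each $m$, the finite-difference error can be made arbitrarily small, uniformly over $f$ and the groupings.*

## 4 COMPLEXITY

### 4.1 Assumptions

A *target* is a map $\Phi:\mathcal C\to\mathbb R$. Below, $U$ denotes a matrix with orthonormal columns.

**Assumption 4.1 (Admissible target).** There are constants $s_0$ and $\Lambda$, independent of the dimension, such that:

1. *Invariance.* $\Phi(f\circ U^\top)=\Phi(f)$.
2. *Locality.* Each $f$ has a subspace $E_f$ of dimension at most $s_0$ such that $\Phi(f\circ U)=\Phi(f)$ whenever the range of $U$ contains $E_f$.
3. *Stability.* $|\Phi(f)-\Phi(f')|\le\Lambda\sup_{k,x}\|\nabla f_k(x)-\nabla f'_k(x)\|$ for $f,f'\in\mathcal C_m$.

**Remark 4.2.** Two examples are the optimal loss with weight decay $\lambda\ge0$, and the held-out loss after $T$ projected gradient steps:
$$\Phi_{\rm opt}(f)=\min_{x\in B_m}\Big(f_1(x)+\frac\lambda2\|x\|^2\Big),\qquad \Phi_{\rm GD}(f)=f_K(x_T).$$
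Here $x_0=0$, $x_{t+1}=\Pi(x_t-\eta\nabla f_1(x_t))$, $\eta>0$, and $\Pi$ projects onto $B_m$. Both targets are invariant. For $E_f$, take the span of a minimizer or of the $T$ gradients, respectively. Stability is immediate for $\Phi_{\rm opt}$, and follows from (9) for $\Phi_{\rm GD}$.

**Definition 4.3 (Thresholds).** For $p\ge0$, let
$$\omega_p=\tfrac12\sup\{|\Phi(f)-\Phi(f')|:\ f,f'\in\mathcal C,\ f\sim_pf'\}.$$

The thresholds are nonincreasing and do not depend on $m$ or $r$.

### 4.2 Complexity Result

Let $N_\epsilon(m,r)$ be the least number of evaluations with which a randomized adaptive algorithm estimates $\Phi(f)$ within $\epsilon>0$, with probability at least $2/3$, for every $f\in\mathcal C_{m,r}$. All proofs are in Appendix B.

**Theorem 4.4 (Main theorem).** *Fix a polynomial or analytic class, a target satisfying Assumption 4.1, and an integer $p\ge1$.*

*(a) If $\epsilon>\omega_p$, then $N_\epsilon(m,r)\le Cr^{1-1/p}$ for all $m\ge r$.*

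*(b) If $\epsilon<\omega_{p-1}$, then $N_\epsilon(m,r)\ge c\,r^{1-1/p}$ for all $m\ge r\ge r_0$. The same lower bound holds for the dimension of an exploration.*

*The positive constants $C,c,r_0$ depend only on the class, the target, $p$ and $\epsilon$.*

Combining part (a) for $p$ with part (b) for $p+1$ gives the limiting error.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $1-\frac1p<\alpha<1-\frac1{p+1}$. The minimax error at confidence $2/3$ with $\lfloor r^\alpha\rfloor$ evaluations converges to $\omega_p$ as $r\to\infty$, uniformly in $m\ge r$. The limit is the same for explorations of dimension $\lfloor r^\alpha\rfloor$.*

Thus, for budgets $r^\alpha$ with $0<\alpha<1/2$, a suitable function of the gradient norm is an asymptotically minimax forecast for a single loss. Curvature can first help at $\sqrt r$ evaluations, and third derivatives at $r^{2/3}$.

**Proposition 4.6.** *We have $\omega_p\to0$ for $\Phi_{\rm GD}$ on every class in Definition 2.1, and for $\Phi_{\rm opt}$ on the convex classes.*

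For these targets, Theorem 4.4 determines the order of $N_\epsilon$ for every $\epsilon<\omega_0$ other than the thresholds themselves. It also applies to the grouping decision.

**Corollary 4.7 (Expressiveness gap).** *In the setting of Theorem 4.4, let $\mathcal G$ be a grouping with $m\ge r+\dim E_{\mathcal G}$. The gap $\Phi(f|_{E_{\mathcal G}})-\Phi(f)$ can be estimated within any fixed $\epsilon>2\omega_p$ using $O(r^{1-1/p})$ evaluations. Any fixed accuracy $\epsilon<\omega_{p-1}$ requires $\Omega(r^{1-1/p})$ evaluations.*

**Remark 4.8.** Producing a good update is more expensive than forecasting its loss. Take $f(x)=M_1\langle v,x\rangle$ with $v$ uniform on the unit sphere of $\mathbb R^r$. By Lemma B.1, any $\hat x\in B_r$ computed from $N<r$ evaluations has $\mathbb Ef(\hat x)^2\le M_1^2(N+1)/r$. A constant loss reduction therefore needs $\Omega(r)$ evaluations.

## 5 EXPLICIT CASES

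### 5.1 Quadratic Losses with Weight Decay

**Proposition 5.1.** *Consider $\Phi_{\rm opt}$ on the convex polynomial class with $K=1$, $q=2$ and $\lambda\ge M_1$. Put $\kappa=1+M_2/\lambda$. For $p\ge1$,*
$$\omega_p=\frac{M_1^2M_2}{4\lambda(\lambda+M_2)}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{p-1}.$$

Every exponent $1-1/p$ therefore occurs for this one problem as the accuracy varies.

### 5.2 Gradient Descent on Nonconvex Losses

**Proposition 5.2.** *Consider $\Phi_{\rm GD}$ on the polynomial class of degree $q$, without convexity, with $K=2$, $T\ge1$ and $\eta T(M_1+M_2)\le1$. Put*
$$p^*=q\sum_{t=0}^{T-1}(q-1)^t.$$
*Then $\omega_{p^*}=0<\omega_{p^*-1}$. Hence $N_\epsilon(m,r)=\Theta(r^{1-1/p^*})$ for every sufficiently small fixed $\epsilon$.*

Table 1: Order of the forecasting cost in Proposition 5.2.

| Degree | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| 2 | $r^{1/2}$ | $r^{3/4}$ | $r^{5/6}$ |
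| 3 | $r^{2/3}$ | $r^{8/9}$ | $r^{20/21}$ |
| 4 | $r^{3/4}$ | $r^{15/16}$ | $r^{51/52}$ |

## 6 RELATED WORK

**Estimating Optimal Values.** The closest work is Kong and Valiant (2018). They estimate the unexplained variance of $n$-dimensional linear regression from $O(n^{1-1/k})$ random samples, using path-shaped moments and polynomial approximation. Their lower bounds match up to constant factors in the error. They also treat Gaussian logistic models, and they name more general models and losses as an open direction. The idea that a value can be estimated before a solution can be learned is theirs and, in the isotropic case, Dicker's (2014). Our theorem concerns adaptive evaluations, covers nonlinear and nonconvex losses, and identifies the limiting error exactly. Hayashi and Yoshida (2016) estimate the minimum of a quadratic from sampled entries under a different, entrywise normalization.

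**Query Lower Bounds.** Recent lower bounds for exact-value ZO optimization concern the task of producing a good point (Kerger, 2026; Zhang et al., 2026; Peng et al., 2026). The exponents $1-1/k$ also arise for $k$-fold Forrelation under entry queries (Aaronson & Ambainis, 2015). The lower bound of Bansal and Sinha (2021) for that problem uses Gaussian interpolation and integration by parts, as ours does. Montanaro and Shao (2024) relate query complexity for matrix functions to polynomial approximation. Removing adaptivity through rotational invariance is a standard device; see, for example, Braverman et al. (2020).

**Sketches and Trees.** Using an independent sketch on each edge of an acyclic contraction goes back to join-size estimation (Dobra et al., 2002). Tree and graph polynomials are also central to low-degree analyses of invariant inference problems (Montanari & Wein, 2022; Kunisky et al., 2024). Our lower bound applies to all algorithms. Its main ingredients are the centroid argument of Lemma B.2 and the posterior recursion of Lemma B.4.

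## 7 CONCLUSION

For polynomial and analytic losses, tree moments determine how well an admissible target can be forecast from $r^\alpha$ forward passes with $\alpha<1$. The limiting error is a step function of $\alpha$, and it can drop only at the exponents $1-1/p$.

The results are asymptotic in $r$ at fixed accuracy, and they leave the boundary cases $\epsilon=\omega_p$ open. The general constants come from compactness and are not explicit. The algorithm uses very small finite differences and therefore needs precise evaluations. We have not checked the derivative bounds for any particular LLM.

## A DEFINITION OF NOTATION

| Notation | Description |
|---|---|
| $m,\ r,\ d$ | Number of weights, effective rank, number of groups |
| $\tau(f),\ \mu_\Gamma(f)$ | Vector of a rooted tree, moment of a tree |
| $\Phi,\ \omega_p$ | Target and its thresholds |
| $\lVert X\rVert_{L^2}$ | Root mean square of the Euclidean norm of the entries of a random array |
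| $C$ | A constant independent of $m,r,d,N$, which may change between lines |

## B PROOFS

### B.1 Proof of Theorem 3.2

We remove adaptivity, align the two polynomials, and then interpolate between them. We identify $\mathbb R^N$ with the span of the first $N$ coordinate vectors of $\mathbb R^r$.

**Lemma B.1.** *Let $f$ be a random tuple of polynomials of bounded degree on $\mathbb R^r$ whose law is orthogonally invariant. Suppose orthonormal vectors $v_1,\dots,v_N$ are chosen so that $v_{t+1}$ is a measurable function of*
$$h_t(z)=f(z_1v_1+\dots+z_tv_t).$$
*Then $h_N$ has the law of $f|_{\mathbb R^N}$.*

*Proof.* We construct orthogonal matrices $O_t$, determined by $h_t$, whose first $t$ columns are $v_1,\dots,v_t$ and for which $f\circ O_t$ has the law of $f$. Start with $O_0=I$.

Given $O_t$, choose measurably an orthogonal matrix $R=R(h_t)$ that fixes $e_1,\dots,e_t$ and sends $e_{t+1}$ to $O_t^\top v_{t+1}$. The restriction of $f\circ O_t$ to $\mathbb R^t$ is $h_t$. Conditional on this restriction, the law of $f\circ O_t$ is invariant under all orthogonal maps fixing $\mathbb R^t$ pointwise. Hence $O_{t+1}=O_tR$ has the required properties. ∎

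Fix the random seed of an exploration and orthonormalize its directions. If a direction already lies in the current span, replace it by a new one. The output is then a function of $h_N$. The law of (1) is orthogonally invariant, so it suffices to compare the laws of the two restrictions to $\mathbb R^N$.

**Lemma B.2 (Alignment).** *After replacing $F'$ by $F'\circ O$ for a suitable orthogonal $O$, the following holds. Put $D=F'-F$ and $F^t=F+tD$. For all $t\in[0,1]$, $k\le K$ and $c\ge1$,*
$$\nabla^cD_k(0)[\tau_1(F^t),\dots,\tau_c(F^t)]=0\qquad\text{whenever }\sum_i|\tau_i|<p.\tag{2}$$

*Proof.* Call a rooted tree *small* if it has at most $p/2$ vertices. For small $\tau$ and $\tau'$, the inner product $\langle\tau(F),\tau'(F)\rangle$ is a moment with $|\tau|+|\tau'|-1\le p-1$ edges. The small-tree vectors of $F$ and $F'$ therefore have the same Gram matrix. Since $\tau(F'\circ O)=O^\top\tau(F')$, we can choose $O$ so that $\tau(F')=\tau(F)$ for every small $\tau$.

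Now consider *mixed* contractions, in which each vertex takes its tensor from either $F$ or $F'$. By induction from the leaves, every mixed version of a small rooted tree $\tau$ evaluates to $\tau(F)$.

A tree $\Gamma$ with at most $p-1$ edges has at most $p$ vertices. It therefore has a centroid, a vertex all of whose branches are small. Evaluating at the centroid shows that any mixed contraction of $\Gamma$ equals $\mu_\Gamma(F)$ or $\mu_\Gamma(F')$, according to the tensor used there. These two numbers are equal.

By multilinearity, the left side of (2) is a convex combination of differences of mixed contractions of one such tree. It is therefore zero. ∎

This replacement does not change the law of the random embedding.

Fix $t\in[0,1]$, and write $\rho=N/r\le1$. Let $G$ consist of the first $N$ rows of $\bar G$, and put $V=G/\sqrt r$. Define
$$F_{k,c}=\nabla^cF^t_k(0)/c!,\qquad X=\big(\sqrt r\,V^{\otimes c}F_{k,c}\big)_{k\le K,\ 1\le c\le q}.$$
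Here $V^{\otimes c}$ applies $V$ to every slot of a tensor.

The restriction of the embedding of $F^t$ to $\mathbb R^N$ is a fixed function of $X+\sigma\Xi$, where $\Xi$ is a standard Gaussian array. We split this noise into $p+1$ independent parts:
$$Y_j=X+\nu(\Xi_1+\dots+\Xi_j),\qquad \nu=\sigma/\sqrt{p+1},\qquad 0\le j\le p+1.$$
It remains to compare the laws of $Y_{p+1}$ at $t=0$ and $t=1$.

**Lemma B.3.** *Let $\varphi$ be smooth and compactly supported. Let $W$ be an array of the same shape as $X$ whose entries are polynomials in $G$. For $1\le j\le p+1$,*
$$|\mathbb E\langle\nabla\varphi(Y_j),W\rangle|\le\nu^{-1}\|\varphi(Y_j)\|_{L^2}\,\big\|\mathbb E[W\mid Y_{j-1}]\big\|_{L^2}.\tag{3}$$

*Proof.* Gaussian integration by parts in $\Xi_j$ gives
$$\nu\,\mathbb E\langle\nabla\varphi(Y_j),W\rangle=\mathbb E[\varphi(Y_j)\langle\Xi_j,W\rangle].$$
Condition on $(Y_{j-1},\Xi_j)$. Since $\Xi_j$ is independent of $(G,Y_{j-1})$, this replaces $W$ by $\bar W=\mathbb E[W\mid Y_{j-1}]$. Apply Cauchy–Schwarz and use $\mathbb E\langle\Xi_j,\bar W\rangle^2=\|\bar W\|_{L^2}^2$. ∎

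For a tensor $A\in(\mathbb R^s)^{\otimes c}$ with $c\ge0$, not necessarily symmetric, define
$$[A]_j=\big\|\mathbb E[V^{\otimes c}A\mid Y_j]\big\|_{L^2}.$$
Call $A$ *$j$-null* if $A[\tau_1(F^t),\dots,\tau_c(F^t)]=0$ whenever $\sum_i|\tau_i|<j$. Every tensor is $0$-null. For $j\ge1$, a $j$-null scalar is zero.

**Lemma B.4 (Posterior decay).** *If $0\le j\le p$ and $A$ is $j$-null, then*
$$[A]_j\le C\big(\rho^{j/2}+\sqrt{\rho/r}\big).$$
*The constant is uniform over $t\in[0,1]$ and over tensors $A$ of bounded order and norm.*

*Proof.* The variable $\|V\|_F^2$ is distributed as $\chi^2_{Ns}/r$, and $N\le r$. Each of its moments is therefore bounded, so
$$\|V^{\otimes c}A\|_{L^2}\le C.\tag{4}$$
This proves the case $j=0$. We proceed by induction on $j$, and may assume $c\ge1$.

Put $A_a=A[e_a,\cdot\,]$. For $\mathbf i=(i_2,\dots,i_c)$, put $\Psi_{a,\mathbf i}=(V^{\otimes(c-1)}A_a)_{\mathbf i}$. Then
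$$(V^{\otimes c}A)_{i,\mathbf i}=r^{-1/2}\sum_aG_{ia}\Psi_{a,\mathbf i}.$$
Integration by parts in the variables $G_{ia}$ gives
$$\sqrt r\;\mathbb E\big[\varphi(Y_j)(V^{\otimes c}A)_{i,\mathbf i}\big]=\mathbb E[\varphi(Y_j)R_{i,\mathbf i}]+\mathbb E\langle\nabla\varphi(Y_j),W_{i,\mathbf i}\rangle,$$
where
$$R_{i,\mathbf i}=\sum_a\frac{\partial\Psi_{a,\mathbf i}}{\partial G_{ia}},\qquad W_{i,\mathbf i}=\sum_a\Psi_{a,\mathbf i}\frac{\partial X}{\partial G_{ia}}.$$
Smooth compactly supported functions are dense in $L^2$ of the law of $Y_j$. By (3) and duality,
$$\sqrt r\,\big\|\mathbb E[(V^{\otimes c}A)_{i,\mathbf i}\mid Y_j]\big\|_{L^2}\le\|R_{i,\mathbf i}\|_{L^2}+\nu^{-1}\big\|\mathbb E[W_{i,\mathbf i}\mid Y_{j-1}]\big\|_{L^2}.\tag{5}$$
We take the Euclidean norm of (5) over $(i,\mathbf i)$ and bound the two terms separately.

*First term.* Let $\operatorname{tr}_{1l}$ contract slots $1$ and $l$. Then
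$$R_{i,\mathbf i}=r^{-1/2}\sum_{l=2}^c\mathbf 1\{i_l=i\}\,\big(V^{\otimes(c-2)}\operatorname{tr}_{1l}A\big)_{\mathbf i\setminus i_l}.$$
The common index $i=i_l$ takes $N$ values. By (4), this term contributes at most $C\sqrt{N/r}=C\sqrt\rho$.

*Second term.* Define $A\star F_{k,l}=\sum_aA_a\otimes(F_{k,l})_a$, a tensor of order $c+l-2$. Differentiating $V$ produces a factor $r^{-1/2}$, which cancels the factor $\sqrt r$ in $X$. Since $F_{k,l}$ is symmetric, the $(k,l)$ component of $W_{i,\mathbf i}$ is a sum of $l$ tensors. Each is obtained by inserting $e_i$ as one additional slot of
$$\big(V^{\otimes(c+l-2)}(A\star F_{k,l})\big)_{\mathbf i,\,\cdot}\ .$$
After conditioning on $Y_{j-1}$ and taking the norm over $(i,\mathbf i)$, each has size $\sqrt N\,[A\star F_{k,l}]_{j-1}$.

Dividing by $\sqrt r$, we obtain the recursion
$$[A]_j\le C\sqrt{\rho/r}+\nu^{-1}\sqrt\rho\,\sum_{k,l}l\,[A\star F_{k,l}]_{j-1}.\tag{6}$$

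Finally, each $A\star F_{k,l}$ is $(j-1)$-null. Indeed, let $\tau$ have a root of color $k$ and branches $\tau'_1,\dots,\tau'_{l-1}$. With all trees evaluated at $F^t$,
$$(A\star F_{k,l})[\tau_2,\dots,\tau_c,\tau'_1,\dots,\tau'_{l-1}]=\frac1{l!}A[\tau,\tau_2,\dots,\tau_c].$$
The trees on the right have exactly one more vertex in total than those on the left. Applying the induction hypothesis in (6), with $\rho\le1$, completes the proof. ∎

*Proof of Theorem 3.2.* By Lemma B.2, every tensor $D_{k,c}=\nabla^cD_k(0)/c!$ is $p$-null for every $t$. Also,
$$\partial_tX=(\sqrt r\,V^{\otimes c}D_{k,c})_{k,c}.$$
For smooth compactly supported $\varphi$ with $|\varphi|\le1$, Lemmas B.3 and B.4 give
$$\Big|\frac{d}{dt}\mathbb E\varphi(Y_{p+1})\Big|=|\mathbb E\langle\nabla\varphi(Y_{p+1}),\partial_tX\rangle|\le\frac{\sqrt r}{\nu}\sum_{k,c}[D_{k,c}]_p\le C\big(\sqrt{r\rho^p}+\sqrt\rho\big).$$
Integrate over $t\in[0,1]$ and take the supremum over $\varphi$. Since $r\rho^p=N^p/r^{p-1}$, the theorem follows. ∎

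### B.2 Proof of Theorem 3.3

For a random grouping, $P=\sum_iu_iu_i^\top$ has entries $P_{jl}=\xi_j\xi_l\mathbf 1\{h(j)=h(l)\}$. Hence $\mathbb EP=I$, and for fixed $z,w$,
$$\operatorname{Var}(z^\top Pw)=\frac1d\sum_{j<l}(z_jw_l+z_lw_j)^2\le\frac2d\|z\|^2\|w\|^2.\tag{7}$$
Algorithm 1 sets $y_v=P_vw_v$, where $w_v=\nabla^{c+1}f_k(0)[y_{v_1},\dots,y_{v_c},\cdot\,]$. The children's vectors and $P_v$ are independent. It follows that $\mathbb Ey_v=\tau_v(f)$, where $\tau_v$ is the subtree at $v$, and that $\hat\mu_\Gamma$ is unbiased.

Put $R=\max\{1,r/d\}$ and $n=|\tau_v|$. We show by induction that
$$\operatorname{Cov}(y_v)\preceq\frac Cd R^{n-1}I,\qquad \mathbb E\|y_v\|_H^2\le CR^n.\tag{8}$$
The first bound implies the second, because $\|\tau_v(f)\|\le C$ and $\operatorname{tr}H\le r$.

Definition 2.2 and the induction hypothesis give $\mathbb E\|w_v\|^2\le CR^{n-1}$. At a leaf, this is the bound $\|w_v\|\le M_1$. For a unit vector $z$, the Efron–Stein inequality gives
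$$\operatorname{Var}\langle z,w_v\rangle\le M_{c+1}^2\sum_i\|\operatorname{Cov}(y_{v_i})\|\prod_{l\ne i}\mathbb E\|y_{v_l}\|_H^2\le\frac CdR^{n-2}.$$
By (7),
$$\operatorname{Var}\langle z,y_v\rangle\le\frac2d\mathbb E\|w_v\|^2+\operatorname{Var}\langle z,w_v\rangle,$$
which proves (8). The branches at the root have $p$ vertices in total, so the same Efron–Stein bound gives $\operatorname{Var}(\hat\mu_\Gamma)\le CR^{p-1}/d$.

To implement a derivative $\nabla^cf_k(0)[y_1,\dots,y_c]$, use
$$\gamma^{-c}\sum_{J\subseteq\{1,\dots,c\}}(-1)^{c-|J|}f_k\Big(\gamma\sum_{i\in J}y_i\Big).$$
This averages the derivative over a parallelepiped, so its error is at most $\gamma M_{c+1}\prod_i\|y_i\|\sum_i\|y_i\|$. Since $\|P\|\le m$, every vector in the algorithm is bounded in terms of $m$, $p$ and $(M_j)$. For small $\gamma$, all queries lie in $B_m$, and the accumulated error tends to zero uniformly as $\gamma\to0$. ∎

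### B.3 Proof of Theorem 4.4(a)

We claim that there is $\delta>0$ with the following property. If the moments with at most $p$ edges of two members of $\mathcal C$ differ by at most $2\delta$, then their targets differ by at most $2\epsilon$.

Given $f$, restrict it to a subspace of bounded dimension containing $E_f$ and all $\tau(f)$ with $|\tau|\le p$. This preserves the target by locality, and it preserves the moments by induction on trees. Adding unused coordinates, we may work in $\mathcal C_s$ for a single $s=s(p,K,s_0)$.

By Arzelà–Ascoli, $\mathcal C_s$ is compact under uniform convergence of each derivative. The moments and $\Phi$ are continuous in this topology. If the claim failed, a limit of counterexamples would satisfy $f\sim_pf'$ and $|\Phi(f)-\Phi(f')|\ge2\epsilon>2\omega_p$. This is impossible.

There are finitely many colored trees with at most $p$ edges. Run Algorithm 1 on each with $d=\lceil C'r^{1-1/p}\rceil$, and round the results to a grid of spacing $\delta/2$. For large $C'$ and a small finite-difference step, Theorem 3.3 and Chebyshev's inequality make all estimates $\delta$-accurate with probability at least $5/6$.

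Consider the members of $\mathcal C$ whose moments are within $\delta$ of the estimates. Return the midpoint of the infimum and supremum of their targets, or $0$ if there are none. On the event above, this set contains $f$, so the claim bounds the error by $\epsilon$. ∎

### B.4 Proof of Theorem 4.4(b)

For a smooth tuple $u$ on a unit ball, write
$$\|u\|_M=\sup_{k,\ x,\ j\ge1:\,M_j>0}\|\nabla^ju_k(x)\|/M_j.$$

**Lemma B.5.** *Let $f\in\mathcal C_s$, $0<\theta<1$ and $g=f(\theta\,\cdot)$. For each $\zeta>0$, there is a polynomial tuple $F$ with $\|F-g\|_M\le\zeta$ and the same Taylor polynomial of degree $p$ at $0$ as $g$.*

*Proof.* In the polynomial case, take $F=g$. In the analytic case we treat each component separately and use two classical results:

- A function holomorphic near a compact convex subset of $\mathbb C^s$ is a uniform limit of polynomials on that set (Oka–Weil; see Hörmander, 1990).
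- A symmetric multilinear form on a real Euclidean space attains its norm with all arguments equal (Banach, 1938).

Let $L\subset\mathbb C^s$ be the convex hull of $\{wh:w\in\mathbb C,\ |w|\le1,\ h\in B_s\}$. For $j\ge2$, multilinearity bounds the complexified form $\nabla^jg(x)$ by $M_0(\theta a)^jj!$ on $L^j$. So the Taylor series at each $x\in B_s$ converges on $x+(\theta a)^{-1}\operatorname{int}L$.

These series agree on overlaps. For a fixed point $z$, the centers $x$ whose domain contains $z$ form a convex set. On that set, the derivative in $x$ of $\sum_j\nabla^jg(x)[(z-x)^{\otimes j}]/j!$ telescopes to zero.

Thus $g$ extends holomorphically near the compact convex set $B_s+a^{-1}L$. Choose a polynomial $P$ within $\zeta'$ of $g$ on this set. Cauchy's estimate on the discs $\{x+wh:|w|\le1/a\}$ gives
$$|\nabla^j(P-g)(x)[h^{\otimes j}]|\le\zeta'a^jj!\qquad(x,h\in B_s).$$
Replace the coefficients of $P$ by their real parts. Banach's theorem then gives $\|P-g\|_M\le\zeta'/M_0$. Finally, subtract from $P$ the degree-$p$ Taylor polynomial of $P-g$ at $0$. This correction has norm $O(\zeta')$, so a small $\zeta'$ suffices. ∎

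**Choice of the pair.** Since $\epsilon<\omega_{p-1}$, there are $f\sim_{p-1}f'$ whose targets differ by more than $2\epsilon$. Add unused coordinates so that both lie in $\mathcal C_s$.

Put $g=f(\theta\,\cdot)$ and $g'=f'(\theta\,\cdot)$. This scaling multiplies a moment with $e$ edges by $\theta^{2e}$, so $g\sim_{p-1}g'$. By stability, we can fix $\theta<1$ such that
$$\Delta:=|\Phi(g)-\Phi(g')|-2\epsilon>0.$$
Both $g$ and $g'$ satisfy the bounds of Definition 2.1 with $\theta M_j$ in place of $M_j$.

Choose $b>0$ with $2b\le1-\theta$ and $2b\Lambda M_1<\Delta/2$. Set $\beta=b\min\{M_1,M_2\}$ and $\zeta=\beta/(3M_2)$. Lemma B.5 gives polynomial tuples $F\sim_{p-1}F'$ approximating $g$ and $g'$. In the analytic case, let $q\ge2$ bound their degrees.

**The hard instances.** On $\mathbb R^r$, define
$$\tilde f_k(x)=F^\sigma_k(x)+\frac\beta2\|x\|^2,$$
and define $\tilde f'$ from $F'$ in the same way.

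Let $U=\bar G(\bar G^\top\bar G)^{-1/2}$. We have $\bar G^\top\bar G/r\to I_s$ in probability. A standard net argument bounds the multilinear norm of each $\bar\Xi_{k,c}$ by $C_q\sqrt r$ with probability tending to one. Hence, for a sufficiently small fixed $\sigma>0$, with probability $1-o(1)$,
$$\|F^\sigma-g\circ U^\top\|_M\le\zeta+o(1)+C\sigma\le3\zeta=\beta/M_2\le b.$$

On this event, $\|\tilde f-g\circ U^\top\|_M\le2b\le1-\theta$, so $\tilde f$ satisfies all the derivative bounds. If $g$ is convex, then $\nabla^2F_k^\sigma\succeq-\beta I$ on the ball, so $\tilde f$ is convex too. Thus $\tilde f\in\mathcal C_r$. Invariance and stability give
$$|\Phi(\tilde f)-\Phi(g)|\le2b\Lambda M_1<\Delta/2.$$
The same statements hold for $\tilde f'$ and $g'$. Viewed as functions of the first $r$ of $m$ coordinates, these instances belong to $\mathcal C_{m,r}$.

**Conclusion.** Suppose an $N$-dimensional exploration is $\epsilon$-accurate with probability at least $2/3$ on $\mathcal C_{m,r}$. Projecting its directions onto the first $r$ coordinates gives an exploration of these instances on $\mathbb R^r$.

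On $\tilde f$, its output is at distance less than $\epsilon+\Delta/2$ from $\Phi(g)$ with probability at least $2/3-o(1)$. On $\tilde f'$, the same holds with $\Phi(g')$. These two intervals are disjoint, so the output laws have total variation distance at least $1/3-o(1)$.

The added quadratic is known, so Theorem 3.2 applies. For $N\le c\,r^{1-1/p}$ it bounds the same distance by $Cc^{p/2}+o(1)$. This is a contradiction for small $c$ and large $r$. ∎

### B.5 Proofs of Proposition 4.6 and Corollary 4.7

For a tuple $u$, run
$$x_{t+1}=\Pi\big(x_t-\eta\nabla u_1(x_t)-\eta\lambda x_t\big),\qquad x_0=0,$$
and put $J(u)=u_k(x_T)+\frac\lambda2\|x_T\|^2$. Taking $\lambda=0$ and $k=K$ gives $\Phi_{\rm GD}$.

For convex $f$, take $k=1$ and $\eta=1/(M_2+\lambda)$. The projected gradient bound (Beck & Teboulle, 2009, Theorem 3.1) gives $|J(f)-\Phi_{\rm opt}(f)|\le(M_2+\lambda)/(2T)$. It therefore suffices to show that the thresholds of $J$ tend to zero for each fixed $T$.

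*Stability.* Suppose $f\in\mathcal C$, $u(0)=0$, and the gradients of $u$ and $f$ differ by at most $\delta$ on the ball. The distance $\Delta_t$ between their iterates satisfies $\Delta_{t+1}\le(1+\eta M_2+\eta\lambda)\Delta_t+\eta\delta$. Consequently,
$$|J(u)-J(f)|\le C_T\,\delta.\tag{9}$$

*Polynomials.* Let $u$ have degree at most $q$, where $q\ge2$. Put $n_0=0$ and $n_{t+1}=1+(q-1)n_t$. By induction, $x_t$ is a linear combination of the vectors $\tau(u)$ with $|\tau|\le n_t$. The coefficients depend only on the inner products of these vectors, since $\Pi$ rescales a vector by a function of its norm. Hence $J(u)$ is determined by the moments with at most $qn_T$ edges.

*Analytic losses.* For $x,h\in B_m$ and any component $f_k$, consider $\phi(z)=\langle\nabla f_k(zx),h\rangle$. It extends holomorphically to all points at distance less than $1/a$ from $[0,1]$. It is bounded by a constant on the curve at distance $1/(2a)$.

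By Runge's theorem, some Laurent polynomial $\sum_jw_jz^{-j-1}$ is within $\delta$ of $1/(z-1)$ on this curve. Cauchy's formula gives
$$\Big|\phi(1)-\sum_{j\ge0}w_j\phi^{(j)}(0)/j!\Big|\le C\delta.$$
We may replace each $w_j$ by its real part. The polynomials
$$u_k(x)=\sum_{j\ge0}\frac{w_j}{(j+1)!}\nabla^{j+1}f_k(0)[x^{\otimes(j+1)}]$$
then have gradients within $C\delta$ of those of $f$.

The weights do not depend on $f$, so $f\sim_pf'$ implies $u\sim_pu'$. For large $p$ this gives $J(u)=J(u')$, and (9) yields $|J(f)-J(f')|\le2CC_T\delta$. Letting $\delta\to0$ proves Proposition 4.6. ∎

For Corollary 4.7, restriction to a subspace replaces $H$ by $U^\top HU$ and so does not increase the effective rank. Apply the algorithm of Appendix B.3 to both $f$ and $f|_{E_{\mathcal G}}$, with accuracy $\epsilon/2$. Both runs succeed with probability at least $2/3$.

For the lower bound, place the instances of Appendix B.4 in an $r$-dimensional subspace orthogonal to $E_{\mathcal G}$. The gap is then $\Phi(0)-\Phi(f)$. ∎

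### B.6 Proof of Proposition 5.1

Write $f(x)=g^\top x+\frac12x^\top Qx$, and let $\pi$ be the spectral measure of $Q$ with respect to $g$. The measures that arise are exactly the finitely supported positive measures on $[0,M_2]$ of mass at most $M_1^2$. Since $\lambda\ge M_1$, the unconstrained minimizer lies in the ball, and
$$\Phi_{\rm opt}(f)=-\frac12\int\frac{d\pi(t)}{t+\lambda}.$$
Only paths have nonzero moments. Those with at most $p$ edges give $\int t^j\,d\pi$ for $0\le j\le p-1$.

Let $E$ be the error of the best uniform approximation to $1/(t+\lambda)$ on $[0,M_2]$ by polynomials of degree at most $p-1$. Subtracting the best polynomial shows that $\omega_p\le M_1^2E/2$.

Conversely, the alternation theorem gives $p+1$ points at which the error is alternately $\pm E$. The divided difference on these points has alternating coefficients and annihilates polynomials of degree at most $p-1$. Normalize its positive and negative parts to have mass $M_1^2$. They have equal moments up to degree $p-1$, and their integrals of $1/(t+\lambda)$ differ by $2M_1^2E$. Thus $\omega_p=M_1^2E/2$.

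For $w>1$, Chebyshev's formula gives the error of the best degree-$n$ approximation to $1/(w-x)$ on $[-1,1]$ as $(w-\sqrt{w^2-1})^n/(w^2-1)$ (Achieser, 1956). Substituting $w=1+2\lambda/M_2$ and rescaling gives
$$E=\frac{M_2}{2\lambda(\lambda+M_2)}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{p-1}.\qquad∎$$

### B.7 Proof of Proposition 5.2

The step-size condition keeps every iterate in the ball without projection. So $x_t$ is a fixed linear combination of tree vectors of color $1$ with at most $n_t=\sum_{i<t}(q-1)^i$ vertices. The only tree of size $n_t$ that occurs is the complete $(q-1)$-ary tree with $t$ levels. Its coefficient $b_t$ is nonzero, because $b_1=-\eta$ and $b_{t+1}=-\eta\,b_t^{q-1}/(q-1)!$.

Hence $\Phi_{\rm GD}(f)=f_2(x_T)$ is a fixed linear combination of moments with at most $p^*=qn_T$ edges. This proves $\omega_{p^*}=0$. Exactly one tree $\Gamma$ with $p^*$ edges occurs, with coefficient $b_T^q/q!$. It has a root $o$ of color $2$, joined to $q$ copies of the complete tree.

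Introduce one variable $z_e$ for each edge of $\Gamma$, and set
$$F_1^\pm=\delta\sum_{v\ne o}\prod_{e\ni v}z_e,\qquad F_2^\pm=\pm\,\delta\prod_{e\ni o}z_e.$$
Both tuples belong to the class when $\delta>0$ is small.

Expand the moment of $F^\pm$ on a tree $\Gamma'$. A nonzero term labels the vertices and edges of $\Gamma'$ by vertices and edges of $\Gamma$, preserving colors. At each vertex, the incident edges must correspond bijectively to the edges incident to its label. If $N_v$ vertices receive the label $v$, the term equals $\delta^{\sum_vN_v}(\pm1)^{N_o}$.

For each edge $e=uv$ of $\Gamma$, the sum $N_u+N_v$ is twice the number of edges labeled $e$. All the $N_v$ therefore have the same parity. In particular, if $N_o$ is odd, then $\Gamma'$ has at least as many vertices as $\Gamma$. This shows that $F^+\sim_{p^*-1}F^-$.

For $\Gamma'=\Gamma$, every term with $N_o$ odd contributes positively to $\mu_\Gamma(F^+)-\mu_\Gamma(F^-)$, and the identity labeling is one such term. Hence $\Phi_{\rm GD}(F^+)\ne\Phi_{\rm GD}(F^-)$, so $\omega_{p^*-1}>0$. Theorem 4.4 gives the stated complexity. ∎
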